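# The reference measure in pathwise stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rogers bounds the value of a stochastic control problem by the expectation, under a reference measure, of a penalised pathwise supremum. We study how the bound depends on that measure over a long horizon $T$, for finite chains whose transition probabilities are positive and depend on the control at every state.

For a Markov reference and Bellman residuals of bounded oscillation, the expectation is a worst case in disguise. Constants can be added to the Lagrangian functions so that the supremum on *every* path is at most the original bound plus $O(\log T)$, and this order is sharp. For time-homogeneous data and reference, the best bound per step is therefore the value of an explicit linear program. Guessing any smaller average reward makes the bound grow exponentially, at a rate independent of the reference.

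If the guessed relative value function is wrong, but by less than the smallest action gap, the law of the optimally controlled process is a *worst* homogeneous Markov reference, while an explicit tilt of it gives the value to within $O(1)$. We also find the exact range of discount factors for which Rogers' infinite-horizon iteration converges from every start.

**Keywords:** Pathwise optimisation, dual, information relaxation, change of measure, average reward.

**AMS Subject Classifications:** 90C40, 90C46, 93E20, 65C05.

## 1 Introduction

The reference measure of the title is the law from which paths are drawn in the dual method of Rogers [14]. One guesses the value function and simulates a path from a law that involves no control. The controls then act through a likelihood ratio, and a penalised objective is maximised along that single path. The mean of the maximum is an upper bound on the value. If the guess is right, the bound is exact under every reference measure. If the guess is wrong, the reference measure changes the bound itself, and not only the variance of its estimator.

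Rogers expects this choice to be critical, and suggests that the simulated paths should resemble those of the optimally controlled process. Much of the later literature follows Brown, Smith & Sun [2] and lets the controls move the path instead. Changes of measure reappear in Brown & Haugh [1] and in Haugh & Ruiz Lacedelli [7]. The main guarantee there, as in Desai, Farias & Moallemi [6], is that a guess which is a supersolution of the Bellman equation gives a bound no worse than the guess. In optimal stopping, Jamshidian's multiplicative dual [8] optimises over a change of measure, and Chen & Glasserman [4] study its variance. None of these results ranks reference measures for a controlled chain, and we know of none that does.

So we ask: *given an imperfect guess, how good a bound can each reference measure deliver, and which is best?* A small example shows that the answer is unexpected.

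Let the states and the actions be $0$ and $1$, start at $0$, and take running reward $x-a$ and no terminal reward. The next state is $1$ with probability $\frac12$ under action $0$, and with probability $\frac34$ under action $1$. Action $0$ is always optimal, and the value over $T$ steps is $(T-1)/2$. Allow any guess that depends on time but not on the state. We shall see that the best bound is

$$
\begin{cases}
T-O(\log T) & \text{if paths are simulated under the optimal action},\\
(T-1)/2 & \text{if paths are simulated under the other action}.
\end{cases}\tag{1}
$$

The first is almost the trivial bound $T$. The second is exact, with zero variance.

The explanation is that a controller who sees the path can make the likelihood ratio large on paths he likes and small on the others. In effect, he chooses the path. Section 2 makes this precise for finite chains whose transition probabilities are positive and depend on the control at every state. Section 3 uses the result to identify worst and best references for time-homogeneous problems. Section 4 treats sharpness, general state spaces with densities bounded above and below, and discounting; the last of these corrects a statement in [14].

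Two ideas have close relatives. For stochastic recursions of Kesten's type [9], unbounded support forces a heavy tail (see Buraczewski & Damek [3]), and the alternative in Theorem 2(b) is of the same kind. The tilt in Theorem 3 is of the type familiar from zero-variance importance sampling [10] and from [8]. We use no results from these papers.

## 2 The bound and its worst case.

The state space $\mathcal X$ and the action set $A$ are finite, $X_0=x_0$, and $T\ge2$. The transition probabilities are $p(x,y;a)$, and $Pg(x,a)=\sum_y p(x,y;a)g(y)$. The value $V_0$ is the maximum over adapted controls of $E[\sum_{j<T}f_j(X_j,a_j)+F(X_T)]$.

Write $\overline p=\max_a p$ and $\underline p=\min_a p$. Except in Section 4.2, we assume that for some $b,\eta>0$ and all $x,y,a$,

$$
p(x,y;a)\ge b,\qquad \sum_y\overline p(x,y)\ge1+\eta,\qquad \sum_y\underline p(x,y)\le1-\eta. \tag{2}
$$

Such an $\eta$ exists exactly when, at each state, some two actions have different transition laws. Let $\lambda\ge1+\eta$ be the Perron eigenvalue of the matrix $\overline p$. Normalising the rows of this matrix gives Rogers' maximum-likelihood measure.

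A *reference measure* is any law $Q$ that gives positive mass to every path from $x_0$. We write $E$ and $E_j$ for its expectation and its conditional expectation given $X_0,\dots,X_j$. Its transition probabilities $q_j$ may depend on the whole history. We call $Q$ *Markov* if they depend only on the time and the current state. Put

$$
\varphi_j(a)=\frac{p(X_j,X_{j+1};a)}{q_j(X_0,\dots,X_j;X_{j+1})},\qquad \Lambda_j(\mathbf a)=\prod_{i<j}\varphi_i(a_i).
$$

A *guess* is a sequence of functions $h_0,\dots,h_T$ on $\mathcal X$ with $h_T=F$. Its Bellman residuals are

$$r_j(x,a)=f_j(x,a)+Ph_{j+1}(x,a)-h_j(x).$$

After the telescoping in the proof of [14, Theorem 1], Rogers' pathwise supremum is

$$
Y(h,Q)=h_0(x_0)+\max_{\mathbf a}\sum_{j<T}\Lambda_j(\mathbf a)\,r_j(X_j,a_j)=h_0(x_0)+Z_0,
$$

where

$$
Z_T=0,\qquad Z_j=\max_a\{r_j(X_j,a)+\varphi_j(a)Z_{j+1}\}. \tag{3}
$$

The bound is $U(h,Q)=EY(h,Q)\ge V_0$. This holds whether or not $Q$ is Markov, since for adapted $\mathbf a$ the mean of $h_0(x_0)+\sum\Lambda_jr_j$ is the expected reward.

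To *re-level* a guess is to add a constant $c_j$ to $h_j$ for each $j<T$. Equivalently, we subtract arbitrary constants $s_j$ from the $r_j$, and raise $h_0$ by $\sum s_j$. We write $\operatorname{osc}$ for maximum minus minimum.

**Theorem 1** *Assume (2), and suppose that $\operatorname{osc}r_j\le R$ for all $j$, where $R>0$. For every reference measure $Q$ there are a re-levelling $h'$ of $h$ and a Markov reference measure $Q'$ such that*

$$
Y(h',Q')\le U(h,Q)+CR\log T\qquad\text{on every path}. \tag{4}
$$

*The constant $C$ depends only on $b$ and $\eta$. If $Q$ is Markov, we may take $Q'=Q$.*

REMARKS. (i) For Markov $Q$, then, once the levels are optimised, the mean of $Y$ and its maximum over paths give the same bound up to $CR\log T$.

(ii) The condition $\eta>0$ cannot be dropped. For an uncontrolled chain simulated under its own law, $Y$ is an additive functional that does not depend on the levels. Its maximum typically exceeds its mean by a multiple of $T$.

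(iii) No lower bound on the $q_j$ is needed. One cannot escape by making the bad paths rare.

The proof rests on a lemma, for which we need some notation. Let $\theta=1/(1+\eta)$ and $R_j=\max|r_j|$, and put

$$
K_n=\frac2{b^2}\sum_{j<T}R_j\theta^{|j-n|},\qquad
C_0=\frac2{b^2}\sum_{k\in\mathbb Z}\theta^{|k|}=\frac2{b^2}\Big(1+\frac2\eta\Big).
$$

Let $z_n$ be the minimum of $E_nZ_n$ over histories. Let $\Pi_n=\prod_{j<n}\max_a\varphi_j(a)$ and $M_n=E\Pi_n$. Then $M_n=(\overline p^{\,n}1)(x_0)$ does not depend on $Q$, and since $|\mathcal X|\le1/b$,

$$
(1+\eta)M_n\le M_{n+1}\le M_n/b. \tag{5}
$$

Finally, for a positive stochastic matrix $q$ define the monotone operator

$$
\mathcal S_j^qg(x)=\max_{a,y}\Big\{r_j(x,a)+\frac{p(x,y;a)}{q(x,y)}\,g(y)\Big\}.
$$

We shall use $\mathcal S_j$ in either of two senses. For any $Q$ it may mean $\inf_q\mathcal S^q_j$, which is finite because $\mathcal S_j^qg\ge\max_a(r_j+Pg)$. For Markov $Q$ it may instead mean $\mathcal S_j^{q_j}$.

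**Lemma 1** *Let $0\le n\le n'<T$.*

*(a) $E_nZ_n^-\le\sum_{j\ge n}R_j\theta^{j-n}\le K_n/2$.*

*(b) $EZ_0\ge M_n(z_n-K_n/2)$.*

*(c) Suppose that $n\ge1$, $K>0$ and $K\ge\max(K_n,K_{n'})$. Define $g_{n'}\equiv-K$ and $g_j=\mathcal S_jg_{j+1}$ for $n\le j<n'$. If $g_n(x)\ge K$ for some $x$, then*

$$
EZ_0^+\ge\tfrac14K\,b^{\,n'-n+2}M_n .
$$

PROOF. (a) Using in (3) the action that minimises $\varphi_j$ gives $Z_j^-\le R_j+\min_a\varphi_j(a)\,Z_{j+1}^-$. Since $E_j\min_a\varphi_j(a)\le1-\eta\le\theta$, the claim follows by backward induction.

(b) Using the action that maximises $\varphi_j$ at each time $j<n$ gives

$$
Z_0\ge\Pi_n(Z_n-S_n),\qquad S_n=\sum_{j<n}R_j\Pi_j/\Pi_n. \tag{6}
$$

Let $\overline P$ be the probability with density $\Pi_n/M_n$ with respect to $Q$. By (5),

$$\overline ES_n=\sum_{j<n}R_jM_j/M_n\le b^2K_n/2.$$

Now take expectations in (6).

(c) At any history ending in state $x'$ at time $j$, there is a pair $(a,y)$ with $r_j(x',a)+\varphi_j(a)g_{j+1}(y)\ge g_j(x')$ when $X_{j+1}=y$. On that event, by (3),

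$$
Z_j-g_j(x')\ge\varphi_j(a)\,\big(Z_{j+1}-g_{j+1}(y)\big).
$$

The conditional probability of the event, multiplied by $\varphi_j(a)$, is $p(x',y;a)\ge b$. By (a), $E_{n'}(Z_{n'}+K)^+\ge K/2$. Backward induction therefore gives, at every history,

$$
E_n\big(Z_n-g_n(X_n)\big)^+\ge\tfrac12Kb^{\,n'-n}.
$$

On $\{X_n=x\}$ the same lower bound holds for $E_n(Z_n-K)^+$.

We also have $\overline P(X_n=x)\ge bM_{n-1}/M_n\ge b^2$, and $\overline P(S_n>K)\le b^2/2$ by Markov's inequality. So (6) gives

$$
EZ_0^+\ge M_n\,\overline P(X_n=x,\ S_n\le K)\cdot\tfrac12Kb^{\,n'-n}\ge\tfrac14Kb^{\,n'-n+2}M_n.\qquad∎
$$

PROOF OF THEOREM 1. Scale so that $R=1$. The letter $C$ denotes constants depending only on $b$ and $\eta$. Use $\mathcal S_j=\mathcal S_j^{q_j}$ if $Q$ is Markov, and the infimum otherwise.

Adding a constant to $h_0$ does not change $Y$, so we may assume that $EZ_0=0$. Then $U=h_0(x_0)$ and $z_0=z_T=0$. It suffices to find $Q'$ and constants $s_j$, with $\sum s_j\le C\log T$, such that the solution $Z'$ of (3) for $Q'$ and the residuals $r_j-s_j$ has $Z_0'\le0$ on every path.

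Let $\mu_j=\max r_j$. If $\sum\mu_j\le0$, the choice $s_j=\mu_j$ works. So suppose that $\sum\mu_j>0$.

*The size of the residuals.* In (3), use the action maximising $\varphi_j$ if $z_{j+1}\ge0$, and the action minimising it otherwise. As $r_j\ge\mu_j-1$, assumption (2) gives

$$
d_j\equiv z_j-z_{j+1}+1-\mu_j\ \ge\ \eta|z_{j+1}|.
$$

Also $R_j\le1+|\mu_j|\le2+d_j+|z_j|+|z_{j+1}|$. Hence, for any interval $J=[n,n')$ of times,

$$
\sum_J\mu_j=|J|-\sum_Jd_j+z_n-z_{n'},\qquad
\sum_JR_j\le2|J|+\frac3\eta\sum_Jd_j+|z_n|. \tag{7}
$$

Taking $J=[0,T)$ shows that $\sum d_j<T$ and $\sum R_j\le CT$. By Lemma 1(a),

$$
EZ_0^+=EZ_0^-\le CT. \tag{8}
$$

*Gaps.* Put $K=C_0(2+3/\eta)$. Call a time $n$ *good* if $n\in\{0,T\}$ or $K_n\le K$. By Lemma 1(a) and (b), $|z_n|\le K/2$ at good times.

A *gap* is an interval $J=[n,n')$ between consecutive good times. Sum the inequality $K<K_i$ over $n<i<n'$. In the definition of the $K_i$, the terms with $j\in J$ contribute at most $C_0\sum_JR_j$ in total. Those with $j<n$, if any, contribute at most $K_n/\eta$. Those with $j\ge n'$, if any, contribute at most $K_{n'}/\eta$. Thus

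$$
K(|J|-1)\le C_0\sum_JR_j+2K/\eta .
$$

By the second part of (7) and the choice of $K$, this gives $\sum_Jd_j\ge|J|-C$. The first part of (7) then yields

$$
\sum_J\mu_j\le C\qquad\text{for every gap }J. \tag{9}
$$

*Windows.* Define $\delta>0$ by $b^\delta=(1+\eta)^{-1/2}$. By (8) there is an integer $n_0$ with $1\le n_0\le C\log T$ and $\frac14Kb^2(1+\eta)^{n_0/2}>EZ_0^+$.

A *window* is an interval $[n,n')$ with good endpoints such that $n_0\le n\le n'\le(1+\delta)n$ and $n'<T$. For a window, $b^{n'-n}M_n\ge(1+\eta)^{n_0/2}$, so the conclusion of Lemma 1(c) is false. Therefore

$$
\mathcal S_n\cdots\mathcal S_{n'-1}(-K)<K\qquad\text{at every state}. \tag{10}
$$

If $\mathcal S_j$ is the infimum, then (10) also holds for some actual matrices $q'_n,\dots,q'_{n'-1}$. To see this, note that rows can be chosen separately and that each $\mathcal S_j^q$ is continuous. Choose $q_n'$ and $\epsilon_1>0$ with $\mathcal S_n^{q_n'}(g_{n+1}+\epsilon_1)<K$. Then choose $q_{n+1}'$ and $\epsilon_2>0$ with $\mathcal S_{n+1}^{q_{n+1}'}(g_{n+2}+\epsilon_2)<g_{n+1}+\epsilon_1$, and so on.

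*Assembly.* Cut $[0,T)$ into pieces as follows. The first piece ends at the last good time not exceeding $n_0$; on it, $\sum\mu_j\le n_0+K$ by (7). After that, take alternately one gap and the longest available window, which may be empty, until $T$ is reached.

The first gap ends beyond $n_0$. Each subsequent window and gap together either reach $T$ or multiply the current time by more than $1+\delta$. So there are at most $C\log T$ pieces, and the last is not a window.

Set $s_j=\mu_j$ on the first piece and on the gaps, and $s_j=0$ on the windows. Then add $2K$ to $s_j$ at the first time of each non-empty piece. By (9), $\sum s_j\le C\log T$. If $Q$ is Markov, let $Q'=Q$. Otherwise let $Q'$ use the matrices $q'_j$ on the windows and any positive matrices elsewhere.

Working backwards, $Z'\le-K$ at the start of every non-empty piece, on every path. For a window this follows from (10). On any other piece the new residuals are non-positive, so the inequality $Z'\le0$ propagates backwards, and the extra $2K$ does the rest. In particular $Z_0'\le0$. ∎

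REMARK. Time $0$ never lies in a window. So the proof shows a little more:

$$
h_0'(x_0)\le U(h,Q)+CR\log T,\qquad Z_0'\le0\ \text{ on every path from every initial state}. \tag{11}
$$

Now let $f_j=f$ for all $j$. Fix one function $h$ on $\mathcal X$, and consider the guesses $h_j=h+c_j$ for $j<T$. Write $U_T(c,Q)$ for the bound, and $r=f+Ph-h$. A positive stochastic matrix $q$ defines a homogeneous Markov reference, also denoted $q$, with $\varphi(x,y;a)=p(x,y;a)/q(x,y)$. Define

$$
\Gamma(h,q)=\min_{g}\ \max_{x,a,y}\ \big\{r(x,a)+\varphi(x,y;a)g(y)-g(x)\big\},\qquad \Gamma_*(h)=\inf_q\Gamma(h,q). \tag{12}
$$

The minimum is over functions $g$ on $\mathcal X$. It is a linear program, and it is attained because the objective is bounded below (see (15) below).

**Theorem 2** *Assume (2), and fix $f$, $F$, $h$ and $q$. Then the following hold as $T\to\infty$.*

*(a) $\displaystyle\inf_cU_T(c,q)=T\,\Gamma(h,q)+O(\log T)$.*

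*(b) Let $c_j=\gamma(T-j)+\kappa$, with $\gamma$ and $\kappa$ fixed. If $\gamma\ge\Gamma(h,q)$ and $\kappa$ is large enough, then $U_T(c,q)=\gamma T+O(1)$. If $\gamma<\Gamma(h,q)$, then $U_T(c,q)\asymp\lambda^T$ for every $\kappa$.*

*(c) For the levels in (b), if $\gamma<\Gamma_*(h)$, then $U_T(c,Q)\asymp\lambda^T$ uniformly over all reference measures $Q$, Markov or not.*

REMARKS. (i) Here $\asymp$ means that the ratio lies between positive constants for all large $T$.

(ii) The number $\gamma$ is our guess at the optimal average reward. By (b), the simulation does not correct this guess: it returns the same number, or it explodes. The rate of explosion does not depend on the rewards, the guess or the reference measure.

PROOF. We begin with (b) and (c). Here $r_j=r-\gamma$ for $j\le T-2$, and $r_{T-1}=f+PF-h-\gamma-\kappa$. These are bounded in absolute value by some $R>0$ independent of $T$. So $K_n\le K\equiv C_0R$ for all $n$, and $EZ_0^-\le K/2$.

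Let $\gamma\ge\Gamma(h,q)$, and let $g$ attain the minimum in (12). For large $\kappa$ we have $Z_{T-1}\le g(X_{T-1})$. Then $Z_j\le g(X_j)$ for all $j<T$ by induction, and so $U_T=\gamma T+O(1)$.

Next let $\gamma<\Gamma$, where $\Gamma$ means $\Gamma(h,q)$ in (b) and $\Gamma_*(h)$ in (c). Let $\mathcal S$ be the operator $\mathcal S_j$ for $j\le T-2$, formed with the matrix $q$ in (b) and with the infimum in (c). A maximum over $y$ is at least an average over $y$, so

$$\mathcal S(-K)\ge-R-(1-\eta)K\ge-K.$$

Hence the functions $g^{(\ell)}=\mathcal S^\ell(-K)$ increase with $\ell$. By (12),

$$\max_x\big(g^{(\ell+1)}(x)-g^{(\ell)}(x)\big)\ge\Gamma-\gamma>0.$$

As $\mathcal X$ is finite, there is an $\ell$, independent of $T$, with $\max g^{(\ell)}\ge K$. Lemma 1(c), with $n'=T-1$ and $n=n'-\ell$, gives

$$
EZ_0\ge\tfrac14Kb^{\ell+2}M_{T-1-\ell}-K/2 .
$$

In the other direction, $EZ_0\le R\sum_{j<T}M_j$. Since $M_n\asymp\lambda^n$ by the Perron–Frobenius theorem, (b) and (c) follow.

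The upper bound in (a) is contained in (b). For the lower bound, note that $\operatorname{osc}r_j$ is bounded independently of $c$ and $T$. Given any levels $c$, let $c'$ be the levels provided by (11). Let $g_j(x)$ be the largest value of $Z'_j$ over paths with $X_j=x$. For $j\le T-2$ and all $x,a,y$,

$$
r(x,a)-(c'_j-c'_{j+1})+\varphi(x,y;a)g_{j+1}(y)\le g_j(x).
$$

Moreover $g_0\le0$ and $g_{T-1}\ge-c'_{T-1}-O(1)$. Summing over $j$, with $G=g_1+\dots+g_{T-1}$, we obtain

$$
(T-1)\,r(x,a)+\varphi(x,y;a)G(y)-G(x)\le c_0'+O(1).
$$

Take $g=G/(T-1)$ in (12). Then $(T-1)\Gamma(h,q)\le c'_0+O(1)\le U_T(c,q)+O(\log T)$, uniformly in $c$. ∎

## 3 Towards a choice of reference measure.

By Theorem 2(a), we compare homogeneous Markov references by comparing the numbers $\Gamma(h,q)$.

As all transition probabilities are positive, the average-reward optimality equation has a solution [13, Section 8.4]. That is, there are a number $\rho$ and a function $v$ such that

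$$
\Delta(x,a)\equiv\rho+v(x)-f(x,a)-Pv(x,a)\ge0,
$$

with equality for some action $a=\alpha(x)$ at each state. It follows that $V_0=\rho T+O(1)$. Write $p_\alpha(x,y)=p(x,y;\alpha(x))$ for the optimally controlled chain, and $P_\alpha$ for its transition operator. A policy is *greedy* for $h$ if it maximises $r(x,\cdot)$ at each $x$.

**Theorem 3** *Assume (2).*

*(a) For every $q$ we have $\rho\le\Gamma(h,q)\le\max r$. The upper bound is attained when $q$ is the transition matrix of a greedy policy. If $r$ has a unique maximiser $(x^*,a^*)$, the upper bound is attained if and only if $q(x^*,x^*)=p(x^*,x^*;a^*)$.*

*(b) Suppose that $v-h$ is not constant. Then $\Gamma(h,q)=\rho$ if and only if there is a function $g=v-h+\text{const}$, either everywhere positive or everywhere negative, such that for all $x,a,y$,*

$$
q(x,y)=\frac{p_\alpha(x,y)\,g(y)}{P_\alpha g(x)}, \tag{13}
$$

$$
\frac{p(x,y;a)}{p_\alpha(x,y)}\,P_\alpha g(x)-Pg(x,a)\le\Delta(x,a). \tag{14}
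$$

*(c) Suppose that $0<\operatorname{osc}(v-h)<\Delta_*\equiv\min_{x,\,a\ne\alpha(x)}\Delta(x,a)$. Then*

$$\Gamma(h,p_\alpha)=\max_q\Gamma(h,q)>\rho.$$

*If the constant in $g$ is chosen so that $-\Delta_*\le g<0$, then the matrix (13) has $\Gamma(h,q)=\rho$, and with suitable levels it gives $U_T=V_0+O(1)$.*

REMARKS. (i) The inequality $\rho\le\max r$ is Odoni's classical bound [12], which needs no simulation. So in the long run, simulating the greedy policy adds nothing to it. When the maximiser of $r$ is unique, almost every other matrix does strictly better.

(ii) In the example of the Introduction, $h=0$, $\max r=1$, and action $0$ is greedy. Part (a) and Theorem 2(a) give the first line of (1). For the second line, take $q(x,\cdot)=(\frac14,\frac34)$ and $c_j=\frac12(T-j)-1$. Then (3) gives $Z_j=X_j+\frac12$ for all $j<T$, so $Y=(T-1)/2$ on every path.

PROOF. (a) Suppose that all the terms in (12) are at most $\gamma$, for some $g$. Put $a=\alpha(x)$ and average over $y$ with weights $q(x,y)$. This gives

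$$
f(x,\alpha(x))+P_\alpha(h+g)(x)-(h+g)(x)\le\gamma. \tag{15}
$$

Under the invariant law of $p_\alpha$ the left side has mean $\rho$, so $\gamma\ge\rho$. Taking $g=0$ gives the upper bound.

Let $(x^*,a^*)$ maximise $r$, and put $\phi=\varphi(x^*,x^*;a^*)$. If $\phi=1$, the term $(x^*,a^*,x^*)$ in (12) equals $\max r$ whatever $g$ is. This covers a greedy policy, since we may take $a^*$ to be its action at $x^*$.

Now suppose that the maximiser is unique and $\phi\ne1$. Let $g^\circ(x^*)=\operatorname{sign}(1-\phi)$, and let $g^\circ$ be sufficiently negative elsewhere that $\varphi(x^*,y;a^*)g^\circ(y)<g^\circ(x^*)$ for all $y$. For $g=\epsilon g^\circ$ with small $\epsilon>0$, every term in (12) is then below $\max r$.

(b) For $g=v-h+\text{const}$, the general term of (12) equals

$$
\rho-\Delta(x,a)-Pg(x,a)+\varphi(x,y;a)g(y). \tag{16}
$$

Under (13), this is at most $\rho$ exactly when (14) holds. That proves sufficiency.

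Conversely, let $g$ attain $\Gamma(h,q)=\rho$. The invariant law of $p_\alpha$ charges every state, so (15) holds with equality everywhere. Thus $h+g-v$ is harmonic for $p_\alpha$, and hence constant. Each of the terms averaged to obtain (15) must also equal $\rho$. By (16), this says that

$$p_\alpha(x,y)g(y)/q(x,y)=P_\alpha g(x)\qquad\text{for all }x,y.$$

So all values of $g$ have the same sign, and that sign is not zero because $g$ is not constant. This is (13), and (14) follows from (16).

(c) For $a\ne\alpha(x)$ we have $r(x,\alpha(x))-r(x,a)\ge\Delta(x,a)-\operatorname{osc}(v-h)>0$. So $\alpha$ is greedy, and (a) applies. Since $q=p_\alpha$ satisfies (13) only for constant $g$, part (b) shows that $\Gamma(h,p_\alpha)>\rho$.

If $-\Delta_*\le g<0$, the left side of (14) is at most $\Delta_*$, and it vanishes when $a=\alpha(x)$. So $\Gamma(h,q)=\rho$. Now apply Theorem 2(b) with $\gamma=\rho$. ∎

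When the guess is too poor for (14) to hold, we can still eliminate $q$ from (12).

**Proposition 1** *Write $D(x,a)=g(x)+\gamma-r(x,a)$. Then $\Gamma_*(h)$ is the infimum of those $\gamma$ for which some $g$ satisfies one of the following:*

$$
g>0,\quad D>0,\quad \sum_y\max_a\frac{p(x,y;a)g(y)}{D(x,a)}\le1\ \text{ for all }x; \tag{17}
$$

$$
g<0,\quad \sum_y\min_a\frac{p(x,y;a)|g(y)|}{D(x,a)^-}\ge1\ \text{ for all }x. \tag{18}
$$

*In either case, normalising the summands gives a matrix $q$ with $\Gamma(h,q)\le\gamma$. In (18), division by zero gives $+\infty$, and a row with infinite summands may be chosen freely.*

PROOF. The terms of (12) are all at most $\gamma$ exactly when

$$p(x,y;a)g(y)\le q(x,y)D(x,a)\qquad\text{for all }x,a,y.$$

For $g>0$, this says that $D>0$ and that $q(x,y)$ is at least the summand in (17). For $g<0$, it says that $q(x,y)$ is at most the summand in (18).

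Any other solution has $g(y)\ge0$ for some $y$, which forces $D\ge0$ everywhere. Then $g^+$ is also a solution, and $g^++\epsilon$ is a positive solution with $\gamma$ increased by $\epsilon\max\varphi$. ∎

**Discussion.**

WHY IS THE OPTIMAL LAW SO BAD? Under it, the optimal action leaves the likelihood ratio unchanged. So the pathwise controller can hold a very large ratio throughout a lucky run of any length. Under (13), the likelihood ratio exactly offsets the luck: along the optimal action, $\varphi g(y)$ is the same for every next state $y$.

HOW ACCURATELY MUST THE TILT BE KNOWN? Formula (13) involves the unknown $v$, so it can only be approximated. In the setting of Theorem 3(c), call the matrix (13) $q^\circ$. For any other $q$, the terms (16) with $a\ne\alpha(x)$ are still at most $\rho$, and those with $a=\alpha(x)$ give

$$
\Gamma(h,q)-\rho\le\max|g|\cdot\max_{x,y}\Big(1-\frac{q^\circ(x,y)}{q(x,y)}\Big).
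$$

So the error in the guess and the error in the tilt multiply.

WHAT OF THE MAXIMUM-LIKELIHOOD MEASURE? Rogers proposes heuristically to take $q\propto\max_a p\,e^{\varepsilon f}$, with $\varepsilon$ to be tuned. The matrix from (17) is

$$q(x,y)\propto g(y)\max_a\frac{p(x,y;a)}{1-\varepsilon(r(x,a)-\gamma)},\qquad \varepsilon=\frac1{g(x)}.$$

It has the same shape, with the residual in place of the reward and an additional tilt by $g$.

## 4 Variations on the main result.

### 4.1 The logarithm is needed.

**Proposition 2** *In the example of the Introduction, simulate under action $0$. For every choice of levels there is a path with $Y\ge T-1$. For some choice of levels, $U\le T-\frac14\log T+1$.*

PROOF. Take the path $0,1,\dots,1$ and use action $0$ throughout. Then $\Lambda\equiv1$, the levels cancel, and the objective is $T-1$.

For the second claim, let $\epsilon_j=1/(4(j+1))$ and $c_j=\sum_{j\le i<T}(1-\epsilon_i)$. Then

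$$
Z_j=X_j-1+\epsilon_j+\max\{Z_{j+1},\ \varphi_j(1)Z_{j+1}-1\},\qquad \varphi_j(1)\le\tfrac32 .
$$

Let $N$ be the last time with $Z_N>\frac12$, if there is one. For $j\ge N$ we have $Z_{j+1}\le\frac12$, and so $Z_j\le X_j-1+\epsilon_j+Z_{j+1}^+$. This is negative when $X_j=0$.

Hence $Z_N$ is at most the sum of the $\epsilon_j$ over the run of ones that starts at $N$, and this run must be longer than $2(N+1)$. Thus $N\ge1$ and $Q(N=n)\le4^{-n-1}$.

Also $Z_N\le1$, and $Z_j\le\frac14+\frac32Z_{j+1}^+$ for all $j$, so $Z_0\le2^N$. Therefore

$$EZ_0\le\tfrac12+\sum_{n\ge1}2^n4^{-n-1}<1.$$

Finally, $c_0\le T-\frac14\log T$. ∎

### 4.2 General state spaces.

Let $(\mathcal X,m)$ be a probability space, and let $A$ be finite. Suppose that $p$ and $q$ are transition densities with respect to $m$, with values in $[b,1/b]$. Assume that the last two inequalities of (2) hold with integrals in place of sums, and that $f$, $F$ and $h$ are bounded and measurable.

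Define $\Gamma(h,q)$ by (12), with an infimum over bounded measurable $g$ and an essential supremum over $(x,y)$. Lemma 1(a) and the inequalities (5) and (6) remain valid.

**Theorem 4** *Let $c_j=\gamma(T-j)+\kappa$. If $\gamma>\Gamma(h,q)$ and $\kappa$ is large enough, then $U_T=\gamma T+O(1)$. If $\gamma<\Gamma(h,q)$, then $U_T\asymp M_T$, where $M_T\ge(1+\eta)^T$ does not depend on $q$. The largest possible value of $\Gamma(h,q)$ is $\operatorname{ess\,sup}_x\max_ar(x,a)$, and it is attained by the density of a measurable greedy policy.*

PROOF. The first claim is proved as in Theorem 2(b). We get $Z_j\le g(X_j)$ almost surely for $1\le j<T$, and the first step is harmless because $\varphi\le b^{-2}$.

For the second claim, let $R$ bound the residuals, and put $K=2R(1+1/\eta)/b^2$. Let $Z^{(\ell)}$ be the result of $\ell$ steps of (3), with residual $r-\gamma$ and terminal value $-R$. Given the starting state $x$, let $g_\ell(x)$ be its essential supremum, and let $\pi_\ell(x)$ be the probability that it exceeds $K$.

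By the Markov property,

$$r(x,a)-\gamma+\varphi(x,y;a)g_\ell(y)\le g_{\ell+1}(x)\qquad\text{for almost every }y.$$

If every $\pi_\ell$ vanished almost everywhere, then $g=\sup_\ell g_\ell$ would be essentially bounded, and would show that $\Gamma(h,q)\le\gamma$. So $I\equiv\int\pi_\ell\,dm>0$ for some $\ell$.

Take $n=T-1-\ell$. Since $Z_{T-1}\ge-R$, the variable $Z_n$ is at least $Z^{(\ell)}$ computed from $X_n,\dots,X_{T-1}$. Restricting (6) to the event that the latter exceeds $K$, we find

$$
EZ_0^+\ge E\Big[\Big(K\Pi_n-R\sum_{j<n}\Pi_j\Big)\pi_\ell(X_n)\Big]\ge I\Big(KbM_{n-1}-\frac Rb\sum_{j<n}M_j\Big)\ge\tfrac12IKbM_{n-1}.
$$

By (5), this is of order $M_T$. So is the upper bound $R\sum_{j<T}M_j$, while $EZ_0^-$ is bounded.

For the last claim, $g=0$ gives the upper bound. Under a greedy reference, the greedy action has $\varphi=1$, and its term in (12) is $\max_ar(x,a)+g(y)-g(x)$. The essential supremum of this over $y$ is at least $\max_ar(x,a)$ for almost every $x$. ∎

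### 4.3 Discounted problems.

We return to finite chains satisfying (2), with a homogeneous Markov reference $q$ and a discount factor $\beta\in(0,1)$. Let $\mathcal Lg=\max_a(f+\beta Pg)$ be the Bellman operator, with fixed point $V$. For a guess $u$, the operator $\mathcal L_{\beta u}$ of [14, Section 4.4] is

$$
\mathcal L_{\beta u}g(x)=\sum_y\max_a\Big\{q(x,y)\big(f+\beta Pu\big)(x,a)+\beta p(x,y;a)\big(g(y)-u(y)\big)\Big\}.
$$

It is stated there that this operator is always a contraction. Proposition 2 of [14] lets $u_{n+1}$ be the fixed point of $\mathcal L_{\beta u_n}$, and proves convergence to $V$ when $\beta(1+2B)<1$, where $B=\max\varphi\ge\lambda$. The statement about contraction needs a hypothesis, and the sharp one involves the same $\lambda$ as Theorem 2.

**Theorem 5** *(a) If $\beta\lambda<1$, then every $\mathcal L_{\beta u}$ has a unique fixed point, and $u_n\to V$ from every $u_0$.*

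*(b) If $\beta\lambda\ge1$, then $\mathcal L_{\beta u}$ has no fixed point when $u$ is a sufficiently negative constant.*

*(c) For any $\beta\in(0,1)$, suppose that $u_0\ge\mathcal Lu_0$. Then the limits $u_{n+1}=\lim_k\mathcal L_{\beta u_n}^ku_n$ exist, each is a fixed point of $\mathcal L_{\beta u_n}$, and $V\le u_n\le\mathcal L^nu_0$.*

REMARK. The argument for (c) is the supersolution argument of [1], [6] and Chen, Ma, Liu & Yu [5], applied to this operator.

PROOF. The operator $\mathcal L_{\beta u}$ is monotone and continuous, it dominates $\mathcal L$, and $\mathcal L_{\beta u}u=\mathcal Lu$. In particular, any fixed point $g$ satisfies $g\ge\mathcal Lg$, and so $g\ge V$.

If $u\ge\mathcal Lu$, then the sequence $\mathcal L_{\beta u}^ku$ decreases, and is bounded below by $\mathcal L^ku\ge V$. Its limit $u'$ is a fixed point with $\mathcal Lu'\le u'\le\mathcal Lu$. Induction gives (c).

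For (a), note that $|\mathcal L_{\beta u}g-\mathcal L_{\beta u}g'|\le\beta\,\overline p\,|g-g'|$ pointwise. So the operator contracts by the factor $\beta\lambda$ in the supremum norm weighted by the right Perron vector of $\overline p$. Whatever $u_0$ is, $u_1\ge\mathcal Lu_1$. By uniqueness, the later iterates are those of (c) started from $u_1$, and they converge to $V$.

For (b), take a constant $u$ with $f-(1-\beta)u\ge1$, so that $u<V$. If $g$ were a fixed point, then $w=g-u$ would be positive. Choosing for each $y$ the action that maximises $p(x,y;a)$ would give $w\ge1+\beta\,\overline p\,w$. Multiplying by the left Perron vector of $\overline p$ then forces $\beta\lambda<1$. ∎

## 5 Conclusions.

For finite chains satisfying (2), averaging over paths contributes at most a logarithmic term to Rogers' change-of-measure bound, provided the residuals have bounded oscillation. Everything else is certified by inequalities that hold on every path. This has two practical consequences. Additive constants in the guess, which cancel in the strong form of the dual, decide whether the bound explodes. And a good reference measure has to offset the errors in the guess, which the law of the optimal process does not do.

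The constants depend on $b$ and $\eta$, and the ranking of references concerns long horizons only. We have not treated transition laws with zeros. Nor have we determined whether, for a poor guess, levels and references that both vary irregularly in time can improve on $\Gamma_*(h)$.

## A The long-run bound in terms of occupation measures

Linear programming duality applied to (12) gives

$$
\Gamma(h,q)=\max_\nu\sum_{x,a,y}\nu(x,a,y)\,r(x,a),
$$

where the maximum is over probability distributions $\nu$ such that

$$
\sum_{a,y}\nu(z,a,y)=\sum_{x,a}\nu(x,a,z)\,\varphi(x,z;a)\qquad(z\in\mathcal X).
$$

Suppose we also require that $\nu(x,a,y)=\mu(x,a)q(x,y)$, so that the next state really is drawn from the reference law. Then the constraint says that $\mu$ is a stationary occupation measure. The terms in $h$ cancel, and we recover Manne's linear program [11], whose value is $\rho$. So the long-run gap $\Gamma(h,q)-\rho$ is exactly what the controller gains by choosing the next state as well as the action, subject only to conserving the flow of likelihood.
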